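\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\Lc}[2]{\mathcal{L}_{#1}^{#2}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\spn}{\operatorname{span}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Embeddings and conic lifts between $p$-cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

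\begin{abstract}
Let $1<p,q<\infty$. Ito and Louren\c{c}o proved that, in dimension at least three, a $p$-cone and a $q$-cone are isomorphic only if $p=q$, and they found all automorphisms for $p\neq2$. We strengthen their theorem in two steps. First, a $p$-cone is isomorphic to a slice of a $q$-cone of some dimension if and only if $p=q$, or $p=2$ and $q$ is an integer. For $p\ne2$ we find all the embeddings. Second, we allow products and projections as well as slices. If $q$ is irrational, these operations still produce a $p$-cone from $q$-cones only when $p=q$. If arbitrary semialgebraic cones are also allowed, they produce the $p$-cone exactly when $1/p$ is a convex combination of $0$, $1$ and $1/q$ with rational weights. In particular, the dual of a $p$-cone with irrational $p$ has no representation by $p$-cones and semidefinite cones.
\end{abstract}

\section{Introduction}\label{sec:int}
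This paper is about the ways in which one of the cones
\[
\Lc{p}{n+1}=\{(t,x)\in\R\times\R^n\mid t\ge\norm{x}_p\},\qquad 1<p<\infty,\quad n\ge2,
\]
can be built from the others. The starting point is the main theorem of Ito and Louren\c{c}o \cite{IL}. If a linear bijection maps $\Lc{p}{n+1}$ onto $\Lc{q}{n+1}$, then $p=q$. If moreover $p\ne2$, the bijection is a positive multiple of a signed permutation of $x_1,\dots,x_n$. The automorphisms in the polyhedral cases $p=1,\infty$, which we leave aside, had been found by Gowda and Trott \cite{GT}.

Our first result, Theorem~\ref{thm:emb}, removes the assumption that the dimensions agree. The cone $\Lc{p}{n+1}$ is isomorphic to a slice of some $\Lc{q}{m+1}$ if and only if
\[
p=q,\qquad\text{or}\qquad p=2\ \text{ and }\ q\in\{3,4,5,\dots\}.
\]
For $p\neq2$ we list all embeddings, and the case $m=n$ of the list is the theorem of \cite{IL}.

Our second and principal result, Theorem~\ref{thm:lift}, concerns \emph{lifts}, that is, representations as a linear image of an affine slice of a product of cones. This is the usual meaning of modelling one conic constraint by others. Non-isomorphic cones may well be related in this way: every $p$-cone with rational $p$ has a lift over second order cones \cite{BN}. For irrational $q$ we prove the following.
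\begin{itemize}
\item $\Lc{p}{n+1}$ has a lift over a product of $q$-cones if and only if $p=q$.
\item $\Lc{p}{n+1}$ has a lift over a product of $q$-cones and semialgebraic cones if and only if
\begin{equation}\label{eq:intro}
\frac1p=\lambda_0+\frac{\lambda_1}{q}\quad\text{for some rational }\lambda_0,\lambda_1\ge0\text{ with }\lambda_0+\lambda_1\le1 .
\end{equation}
\end{itemize}
No bound is placed on the number or the dimensions of the factors. For example, take $q=\pi$. The $2\pi$-cone can be modelled with $\pi$-cones and second order cones, but not with $\pi$-cones alone. The cones with $p=\pi/2$, $p=\pi^2$ and $p=\pi/(\pi-1)$ cannot be modelled even if all semidefinite and copositive cones are added. The last of these is the dual of the $\pi$-cone. Thus, for irrational exponents, the non-self-duality proved in \cite{IL} survives all of these reformulations. Both statements are proved for any family $q_1,\dots,q_r$ such that $1,1/q_1,\dots,1/q_r$ are linearly independent over $\Q$. For an arbitrary family we obtain a necessary condition.

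Let us compare this with earlier work. Lindstrom, Louren\c{c}o and Pong \cite{LLP} recovered non-self-duality and non-homogeneity for most $p$-cones from the exponents of error bounds. Our Lemma~\ref{lem:contact}, which compares orders of contact, is in the same spirit. Theorem~\ref{thm:emb} also has classical counterparts for normed spaces. For $p\neq q$ in $(1,\infty)$, the space $\ell_p^n$ embeds isometrically in some $\ell_q^m$ exactly when $p=2$ and $q$ is an even integer, and the embeddings come from cubature formulas; see Lyubich and Vaserstein \cite{LV}. For $p=q\ne2$, isometries preserve disjointness of supports \cite{La}. These results cover the slices that contain the main axis of the cone. The remaining slices account for the odd integers in Theorem~\ref{thm:emb}.

Gouveia, Parrilo and Thomas \cite{GPT} characterized lifts by factorizations of the slack operator. The obstructions to lifts over products found by Fawzi \cite{Fa} and Saunderson \cite{Sa} come from the facial structure. They cannot distinguish $p$-cones, whose nonzero proper faces are all rays. From Scheiderer \cite{Sc} we borrow the idea of reading a slack function as an element of the tensor square of a field.

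The idea behind Theorem~\ref{thm:lift} is the following. A lift yields an identity between analytic functions $u$ and their powers $u^\gamma$. Such an identity can be differentiated with any derivation of the field of meromorphic functions, however discontinuous. Using the method of Ax \cite{Ax}, we construct derivations which treat $u^\gamma$ as if the exponent were $\sigma(\gamma)$, where $\sigma$ is any field automorphism of $\CC$. Comparing different $\sigma$ gives the linear relation in \eqref{eq:intro}. A semialgebraic cone still satisfies its convexity inequalities with respect to these derivations. This forces the matrix $\operatorname{diag}(\lambda)-\lambda\lambda^T$ to be positive semidefinite, which gives the inequalities in \eqref{eq:intro}. If the semialgebraic factor is absent, the matrix has to vanish, and then $p=q$.

Section~\ref{sec:prel} contains the definitions and derives the identity attached to a lift. Section~\ref{sec:der} develops the tools from differential algebra. The two theorems and their consequences are in Section~\ref{sec:main}.

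\section{Preliminaries}\label{sec:prel}
We write $\ip{x}{y}=\sum_ix_iy_i$, with no conjugation when the vectors are complex. The dual of a convex cone $\K$ is $\K^*=\{y\mid\ip{x}{y}\ge0\ \forall x\in\K\}$. A \emph{semialgebraic cone} is a closed convex cone described by a finite Boolean combination of polynomial inequalities with real coefficients. Products, faces and duals of semialgebraic cones are semialgebraic. The word \emph{analytic} means real analytic.

\subsection{On embeddings and lifts}
An \emph{embedding} of a pointed cone $\K_1$ in a cone $\K_2$ is a linear map $A$ between their ambient spaces with $A^{-1}(\K_2)=\K_1$. Its kernel lies in $\K_1$, so $A$ is injective and identifies $\K_1$ with the slice $\K_2\cap\operatorname{Im}A$.

A set has a \emph{lift} over a cone $\K$ if it equals $\Pi(\K\cap E)$ for an affine subspace $E$ and a linear map $\Pi$. For $Q\subset(1,\infty)$, a \emph{$Q$-cone} is a finite, possibly empty, product of cones $\Lc{q}{m+1}$ with $q\in Q$. Repetitions and arbitrary dimensions are allowed.

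We will need one fact about the o-minimal structure $\R_{\mathrm{an},\exp}$. The sets definable in it include every set given by a first order formula involving real polynomials and real powers. The fact combines definable choice \cite[Chapter 6]{vdD} with the piecewise analyticity of definable functions \cite{DM}.

\begin{proposition}[\cite{vdD,DM}]\label{prop:choice}
Let $Y\subseteq(0,1)\times\R^N$ be definable in $\R_{\mathrm{an},\exp}$ and project onto $(0,1)$. Then $Y$ contains the graph of an analytic map $J\to\R^N$, for some nonempty open interval $J\subseteq(0,1)$.
\end{proposition}

\subsection{$p$-cones and their slack functions}\label{sec:pcones}
Every convex subset of the boundary of $\Lc{q}{m+1}$ lies in a ray. Therefore the image of an embedding $A$ of $\Lc{p}{n+1}$ in $\Lc{q}{m+1}$ meets the interior of $\Lc{q}{m+1}$. It follows that $A$ maps interior points to interior points and boundary points to boundary points \cite[Theorem 6.7]{Ro}.

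The dual of $\Lc{q}{m+1}$ is $\Lc{q^*}{m+1}$, where $1/q+1/q^*=1$. Let $(t,x)\in\Lc{q}{m+1}$ and $(\tau,\xi)\in\Lc{q^*}{m+1}$ be orthogonal, with $t,\tau>0$. By the equality case of H\"older's inequality, the numbers $u_i=|x_i/t|^q$ sum to one and
\begin{equation}\label{eq:holder}
x_i=t\operatorname{sign}(x_i)\,u_i^{1/q},\qquad \xi_i=-\tau\operatorname{sign}(x_i)\,u_i^{1-1/q}.
\end{equation}
For a finite family $u=(u_i)$ of positive functions with sum one, we put
\[
D_\gamma[u](s,s')=1-\sum_iu_i(s)^{\gamma}\,u_i(s')^{1-\gamma}.
\]
The next proposition is the factorization argument of \cite[Theorem 2.4]{GPT}, with analytic factors.

\begin{proposition}\label{prop:fact}
Suppose that $\Lc{p}{n+1}$, $n\ge2$, has a lift over $\K\times\cS$, where $\K$ is a $Q$-cone and $\cS$ is a semialgebraic cone. Let $u_0(s)=(s,1-s)$. Then there is an open interval $J\subseteq(0,1)$ such that
\begin{equation}\label{eq:fact}
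D_{1/p}[u_0](s,s')=\sum_{j=1}^dt_j(s)\tau_j(s')\,D_{\gamma_j}[u_j](s,s')+\ip{a(s)}{b(s')}\qquad(s,s'\in J),
\end{equation}
with data of the following kind.
\begin{enumerate}
\item[(i)] $1/\gamma_j\in Q$, the functions $t_j,\tau_j,u_{ji}$ are positive and analytic on $J$, and $\sum_iu_{ji}=1$.
\item[(ii)] $a:J\to\cS_1$ and $b:J\to\cS_1^*$ are analytic and $\ip{a(s)}{b(s)}=0$. Here $\cS_1$ is a semialgebraic cone, which is polyhedral if $\cS$ is.
\end{enumerate}
\end{proposition}
\begin{proof}
By adding the equations $x_3=\dots=x_n=0$ to the lift, we may assume $n=2$. Write $\Lc{p}{3}=\Pi(\F\cap E)$, where $\F$ is the smallest face of $\K\times\cS$ containing $(\K\times\cS)\cap E$. Then $E$ meets the relative interior of $\F$. The face $\F$ is a product of faces of the factors. We collect the face of $\cS$ and all the rays and zero faces into one cone $\cS_1$. What remains is a $Q$-cone.

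Let $\beta=1/p$. For $s\in(0,1)$, consider the orthogonal vectors
\[
z(s)=(1,s^\beta,(1-s)^\beta)\in\Lc{p}{3},\qquad
\zeta(s)=(1,-s^{1-\beta},-(1-s)^{1-\beta})\in(\Lc{p}{3})^*.
\]
Choose $y\in\F\cap E$ with $\Pi y=z(s)$. The function $\ip{\Pi(\cdot)}{\zeta(s)}$ attains its minimum over $\F\cap E$, namely zero, at $y$. The formula for the normal cone of an intersection \cite[Corollary 23.8.1]{Ro} gives $y^*\in\F^*$ such that $\ip{y}{y^*}=0$ and $\ip{\Pi(\cdot)}{\zeta(s)}-\ip{\cdot}{y^*}$ is constant on $E$. Evaluation at $y$ shows that the constant is zero. So the definable conditions
\[
y\in\F\cap E,\qquad \Pi y=z(s),\qquad y^*\in\F^*,\qquad \ip{\cdot}{y^*}=\ip{\Pi(\cdot)}{\zeta(s)}\ \text{ on }E
\]
have a solution for every $s$. By Proposition~\ref{prop:choice}, there is an analytic solution on an interval $J$, and
\[
D_\beta[u_0](s,s')=\ip{z(s)}{\zeta(s')}=\ip{y(s)}{y^*(s')}.
\]

The right side is a sum of nonnegative terms, one for each factor of $\F$, and each term vanishes for $s=s'$. The factor $\cS_1$ provides $a$ and $b$. In a factor $\Lc{q}{m+1}$, let $(t,x)$ and $(\tau,\xi)$ be the components of $y$ and $y^*$. After shrinking $J$, each of $t,\tau,x_i$ is either identically zero or nowhere zero. If $t$ or $\tau$ is zero, the factor contributes nothing. Otherwise we apply \eqref{eq:holder} and discard the indices with $x_i=0$. The contribution is then $t(s)\tau(s')D_{1/q}[u](s,s')$.
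\end{proof}

\section{Derivations, logarithmic forms and semialgebraic cones}\label{sec:der}
Fix an open interval $J$. Let $\M$ be the field of fractions of the ring of complex valued analytic functions on $J$. A \emph{derivation} is a $\CC$-linear map $\delta:\M\to\M$ with $\delta(gh)=g\,\delta h+h\,\delta g$. No continuity is required. The derivations form a vector space $\D$ over $\M$, which contains $\partial=d/ds$. If $\delta,\eps\in\D$, then $[\delta,\eps]=\delta\eps-\eps\delta$ is a derivation, and so is the map $\bar\delta:g\mapsto\overline{\delta\bar g}$.

Identities in two variables will be differentiated by the following rule. If $g_k,h_k$ are analytic and $L,L':\M\to\M$ are $\CC$-linear, then
\begin{equation}\label{eq:tensor}
\sum_kg_k(s)h_k(s')=0\ \text{ on }J\times J\quad\Longrightarrow\quad\sum_k(Lg_k)(L'h_k)=0 .
\end{equation}
Indeed, by bilinearity we may assume that the $h_k$ are linearly independent, and then all $g_k$ are zero.

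\subsection{Logarithmic forms}
Let $f_1,\dots,f_N$ be positive analytic functions on $J$, not necessarily distinct. For $x\in\M^N$ define an $\M$-linear form on $\D$ by
\[
\omega_x(\delta)=\sum_{\nu=1}^Nx_\nu\frac{\delta f_\nu}{f_\nu}.
\]
For $z\in\Z^N$ we write $f^z=\prod_\nu f_\nu^{z_\nu}$, so that $\omega_z(\delta)=\delta(f^z)/f^z$. For a field $C$ with $\CC\subseteq C\subseteq\M$, let $\D_C$ be the space of derivations that vanish on $C$. We use the following classical fact. It is usually stated for the module of differentials $\Omega_{\M/C}$, whose dual is $\D_C$.

\begin{proposition}[Ax \cite{Ax}; Rosenlicht {\cite[Proposition 4]{Ros}}]\label{prop:ros}
Let $c_1,\dots,c_l\in C$ be linearly independent over $\Q$, and let $g_1,\dots,g_l\in\M$ be nonzero. If $\sum_kc_k\,\eps g_k/g_k=0$ for all $\eps\in\D_C$, then every $g_k$ is algebraic over $C$.
\end{proposition}

The next lemma is the core of Ax's proof of the functional Schanuel conjecture \cite{Ax}. We include the argument in order to have the precise form that we need.

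\begin{lemma}\label{lem:ax}
Let $\Delta\subseteq\D$, let $C$ be the field of elements annihilated by all members of $\Delta$, and let $\Gamma=\{z\in\Z^N\mid f^z\in C\}$. Suppose that $c^1,\dots,c^l\in\CC^N$ are linearly independent modulo $\spn_\CC\Gamma$ and that every $\omega_{c^k}$ vanishes on $\Delta$. Then the restrictions of the $\omega_{c^k}$ to $\D_C$ are linearly independent over $\M$.
\end{lemma}
\begin{proof}
For $\delta\in\Delta$ and $\eps\in\D_C$ we have $[\delta,\eps]\in\D_C$ and
\[
\omega_{c^k}([\delta,\eps])=\delta(\omega_{c^k}(\eps))-\eps(\omega_{c^k}(\delta))=\delta(\omega_{c^k}(\eps)).
\]
Hence a relation $\sum_kg_k\omega_{c^k}=0$ on $\D_C$ implies the relation $\sum_k(\delta g_k)\omega_{c^k}=0$ on $\D_C$. Suppose that a nontrivial relation exists. Take one with as few nonzero terms as possible and with one coefficient equal to $1$. Then $\delta g_k=0$ for all $k$ and all $\delta\in\Delta$, so $g_k\in C$.

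Write the vector $\sum_kg_kc^k\in C^N$ as $\sum_ih_iz^i$, where $z^i\in\Z^N$ and the $h_i\in C$ are linearly independent over $\Q$. By Proposition~\ref{prop:ros}, each $f^{z^i}$ is algebraic over $C$. It is therefore annihilated by $\Delta$, which means that $z^i\in\Gamma$. So the $c^k$ are linearly dependent over $C$ modulo $\spn_C\Gamma$. This is a contradiction, because the rank of a matrix does not change under a field extension.
\end{proof}

\subsection{Conjugating the exponents}
Let $\Aut(\CC)$ be the group of all field automorphisms of $\CC$. Its fixed field is $\Q$. It acts on vectors entry by entry, and it maps each subspace to a subspace of the same dimension.

\begin{proposition}\label{prop:galois}
Let $\theta\in\CC^l$. The space of all $c\in\CC^l$ such that $\ip{c}{\sigma\theta}=0$ for every $\sigma\in\Aut(\CC)$ has a basis of rational vectors. In particular, if the entries of $\theta$ are linearly independent over $\Q$, then the vectors $\sigma\theta$ span $\CC^l$.
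\end{proposition}
\begin{proof}
The space is invariant under $\Aut(\CC)$. Its basis in reduced row echelon form is unique, so it is fixed by $\Aut(\CC)$ and hence rational.
\end{proof}

Let
\[
R=\{c\in\CC^N\mid\omega_c(\partial)=0\},\qquad\Gamma_0=R\cap\Z^N .
\]
Thus $c\in R$ means that $\sum_\nu c_\nu\log f_\nu$ is constant. If $z\in\Gamma_0$, then $f^z$ is constant and $\omega_z=0$ on all of $\D$. For $\sigma\in\Aut(\CC)$, consider the $\M$-vector space
\[
\Delta_\sigma=\{\delta\in\D\mid\omega_c(\delta)=0\text{ for all }c\in\sigma R\}.
\]
If both $u$ and $u^\gamma$ occur among the $f_\nu$, then
\begin{equation}\label{eq:twist}
\frac{\delta(u^\gamma)}{u^\gamma}=\sigma(\gamma)\frac{\delta u}{u}\qquad(\delta\in\Delta_\sigma).
\end{equation}
We now show that $\Delta_\sigma$ is large. The use of Lemma~\ref{lem:ax} to correct a derivation is similar to Kirby's method for extending derivations of exponential fields \cite{Ki}.

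\begin{proposition}\label{prop:key}
The following hold for every $\sigma\in\Aut(\CC)$.
\begin{enumerate}
\item[(i)] If $f_\nu$ is not constant, then $\delta f_\nu\ne0$ for some $\delta\in\Delta_\sigma$.
\item[(ii)] If $x\in\spn_\M(\sigma R)$ and $\omega_x=0$ on $\D$, then $x\in\spn_\M\Gamma_0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $C$ and $\Gamma\supseteq\Gamma_0$ be attached to $\Delta_\sigma$ as in Lemma~\ref{lem:ax}. Put $X=\spn_\CC\Gamma$ and $X_0=\spn_\CC\Gamma_0$. Let $c^1,\dots,c^l$ be a basis of a complement of $\sigma R\cap X$ in $\sigma R$. By Lemma~\ref{lem:ax},
\begin{equation}\label{eq:indep}
\omega_{c^1},\dots,\omega_{c^l}\ \text{ are linearly independent on }\D_C .
\end{equation}

We claim that $\Gamma=\Gamma_0$. Suppose not. The spaces $X$ and $X_0$ are invariant under $\sigma$, so $(R\cap X)/X_0$ and $(\sigma R\cap X)/X_0$ have the same dimension $h$. Let $\Omega=\spn_\M\{\omega_z\mid z\in\Gamma\}$. By Lemma~\ref{lem:ax} with $\Delta=\{\partial\}$, the forms $\omega_c$ with $c\in R\cap X$ span a subspace of $\Omega$ of dimension $h$. They all vanish at $\partial$, whereas $\omega_z(\partial)\ne0$ for $z\in\Gamma\setminus\Gamma_0$. Hence $\dim\Omega>h$.

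On the other hand, the forms $\omega_c$ with $c\in\sigma R\cap X$ span a space of dimension at most $h$. So there are $z\in\Gamma$ and $\delta\in\D$ with
\[
\omega_z(\delta)\ne0,\qquad\omega_c(\delta)=0\quad\text{for all }c\in\sigma R\cap X .
\]
By \eqref{eq:indep}, there is $\eps\in\D_C$ with $\omega_{c^k}(\eps)=\omega_{c^k}(\delta)$ for all $k$. Every form in $\Omega$ vanishes at $\eps$. Consequently $\delta-\eps\in\Delta_\sigma$ and $(\delta-\eps)f^z\neq0$. This contradicts $f^z\in C$ and proves the claim.

If $f_\nu$ is not constant, the $\nu$-th unit vector lies outside $\Gamma_0=\Gamma$, which gives (i). For (ii), note that $\sigma R\cap X=X_0$, and write $x=\sum_kg_kc^k+x_0$ with $g_k\in\M$ and $x_0\in\spn_\M\Gamma_0$. Since $\omega_{x_0}=0$, \eqref{eq:indep} shows that all $g_k$ are zero.
\end{proof}

\subsection{A lemma on semialgebraic cones}
For $\delta=\partial$, the next lemma holds for every convex cone. Semialgebraicity is what makes it valid for all derivations.

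\begin{lemma}\label{lem:semi}
Let $\cS$ be a semialgebraic cone. Let $a:J\to\cS$ and $b:J\to\cS^*$ be analytic, with $\ip{a}{b}=0$. Then for every $\delta\in\D$ we have
\[
\ip{\delta a}{b}=0\qquad\text{and}\qquad\operatorname{Re}\ip{\delta a}{\bar\delta b}\le0
\]
outside a discrete subset of $J$. If $\cS$ is polyhedral, then $\ip{\delta a}{\bar\delta b}=0$.
\end{lemma}
\begin{proof}
The curve $g=(a,b)$ lies in the semialgebraic set $Y=\{(x,y)\in\cS\times\cS^*\mid\ip xy=0\}$. Let $\mathfrak p$ be the ideal of real polynomials vanishing on $g(J)$, and let $Z$ be its real zero set. By analyticity, a polynomial outside $\mathfrak p$ vanishes at $g(s)$ only for isolated values of $s$. In particular $\mathfrak p$ is prime, and $Z$ is an irreducible algebraic set with ideal $\mathfrak p$. Off a proper algebraic subset, $Z$ is a smooth manifold whose tangent space is the common kernel of the differentials of the members of $\mathfrak p$; see \cite[Section 3.3]{BCR}.

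Fix finitely many polynomials describing $Y$. For $s$ outside a discrete set, $g(s)$ is such a smooth point of $Z$, the vector $\delta g$ has no pole at $s$, and each of the chosen polynomials either belongs to $\mathfrak p$ or is nonzero at $g(s)$. Their signs are then constant on a neighborhood of $g(s)$ in $Z$, so this neighborhood lies in $Y$.

Let $(\xi,\eta)$ be tangent to $Z$ at $g(s)$. It is the velocity at $h=0$ of a smooth curve $(x(h),y(h))$ in $Y$ through $g(s)$. The function $\ip{x(h)}{b(s)}$ is nonnegative and vanishes at $h=0$, so $\ip{\xi}{b(s)}=0$. Moreover,
\[
\ip{x(h)-a(s)}{y(h)-b(s)}=-\ip{x(h)}{b(s)}-\ip{a(s)}{y(h)}\le0,
\]
so $\ip\xi\eta\le0$.

For $P\in\mathfrak p$, the Leibniz rule gives $\ip{\nabla P(g)}{\delta g}=\delta(P(g))=0$. Hence the real and imaginary parts of $(\delta g)(s)$ are tangent to $Z$. As $\bar\delta b=\overline{\delta b}$, the first two assertions follow.

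If $\cS$ is polyhedral, then $Y$ is covered by the finitely many subspaces $\spn\F\times\F^\perp$, where $\F$ is a face of $\cS$. The analytic curve $g$ lies in one of them. Thus $\ip{a(s)}{b(s')}=0$ for all $s,s'$, and \eqref{eq:tensor} applies.
\end{proof}

\section{Main results}\label{sec:main}
We treat embeddings first. This part does not use Section~\ref{sec:der}. Let $e_0,\dots,e_n$ be the unit vectors for the coordinates $t,x_1,\dots,x_n$. We write an embedding as a list of linear forms, $A=(\ell_0,\dots,\ell_m)$. By Section~\ref{sec:pcones},
\begin{equation}\label{eq:bd}
\ell_0>0\quad\text{and}\quad\ell_0^q=\sum_{j=1}^m|\ell_j|^q\qquad\text{at all nonzero boundary points of }\Lc{p}{n+1}.
\end{equation}

\begin{lemma}\label{lem:contact}
Let $p,q\in(1,\infty)$ with $p\neq2$, and let $A$ be an embedding of $\Lc{p}{3}$ in $\Lc{q}{m+1}$. Then $p=q$. Furthermore, every $\ell_j$ with $\ell_j(1,1,0)\ne0$ is proportional to $\ell_0$ on the plane $t=x_1$.
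\end{lemma}
\begin{proof}
Put $y_j=\ell_j(1,1,0)$, $a_j=\ell_j(e_2)$ and $b_j=\ell_j(e_0)$. After scaling $A$ and changing signs, we have $y_0=1$ and $y_j\ge0$. Split $\{1,\dots,m\}$ into $P=\{j\mid y_j>0\}$ and its complement $Z$. Then $\sum_Py_j^q=1$, and
\[
\Phi(h,g)=(1+a_0h+b_0g)^q-\sum_{j\in P}(y_j+a_jh+b_jg)^q
\]
is analytic near the origin. Let $g(h)=(1+|h|^p)^{1/p}-1=|h|^p/p+O(|h|^{2p})$. For small $h$, equation \eqref{eq:bd} at the point $(1+g(h),1,h)$ reads
\begin{equation}\label{eq:phi}
\Phi(h,g(h))=\sum_{j\in Z}|a_jh+b_jg(h)|^q .
\end{equation}
The right side is $o(h)$, so $a_0=\sum_Py_j^{q-1}a_j$. Since $p>1$, Taylor's formula now gives
\begin{equation}\label{eq:taylor}
\Phi(h,g(h))=\kappa|h|^p-ch^2+o(h^2),
\end{equation}
where
\[
\kappa=\frac qp\Big(b_0-\sum_{j\in P}y_j^{q-1}b_j\Big),\qquad
c=\frac{q(q-1)}2\sum_{j\in P}y_j^q\Big(\frac{a_j}{y_j}-a_0\Big)^2\ge0 .
\]
As $Ae_0$ is an interior point, H\"older's inequality shows that $\kappa>0$.

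We claim that $\Phi(h,g(h))\sim\kappa|h|^p$ as $h\to0$. For $p<2$ this follows from \eqref{eq:taylor}. For $p>2$, the nonnegativity of \eqref{eq:phi} forces $c=0$. Then $\Phi(h,0)$ vanishes identically, and the claim follows from the mean value theorem in the variable $g$.

If $a_j=0$ for all $j\in Z$, the right side of \eqref{eq:phi} is $O(|h|^{pq})$, contrary to the claim. So the right side is asymptotic to $|h|^q\sum_Z|a_j|^q$. We conclude that $p=q$ and $\kappa=\sum_Z|a_j|^p$.

Finally, average \eqref{eq:phi} over $h$ and $-h$. Since $g$ is even and $|\cdot|^p$ is even and convex, the average of the right side is at least $\kappa|h|^p$. By \eqref{eq:taylor}, $c=0$. Thus $a_j=y_ja_0$ for $j\in P$, that is, $\ell_j=y_j\ell_0$ on the span of $(1,1,0)$ and $e_2$.
\end{proof}

\begin{theorem}\label{thm:emb}
Let $p,q\in(1,\infty)$ and $n\ge2$. Then $\Lc{p}{n+1}$ embeds in $\Lc{q}{m+1}$ for some $m$ if and only if $p=q$, or $p=2$ and $q$ is an integer. If $p=q\ne2$, the embeddings are exactly the maps
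\begin{equation}\label{eq:form}
A(t,x)=(\mu t,\ tv_0+x_1v_1+\dots+x_nv_n),
\end{equation}
where $\mu>0$, the vectors $v_0,\dots,v_n\in\R^m$ have pairwise disjoint supports, and $\norm{v_i}_p^p=\mu^p-\norm{v_0}_p^p>0$ for $i=1,\dots,n$.
\end{theorem}
\begin{proof}
Part I deals with $p\neq2$, and parts II and III with $p=2$.

\medskip\noindent\fbox{I}
Let $p\ne2$ and let $A$ be an embedding. Suppose first that $n=2$. By Lemma~\ref{lem:contact}, $p=q$. Consider the four points $(1,\pm1,0)$, $(1,0,\pm1)$ and their tangent forms $t\mp x_1$, $t\mp x_2$. Any three of the points are linearly independent, and so are any three of the forms.

Let $\ell_j$ not be a multiple of $\ell_0$. By symmetry, Lemma~\ref{lem:contact} applies at each of the four points. It shows that either $\ell_j$ vanishes at the point, or the tangent form belongs to $\spn\{\ell_0,\ell_j\}$. Each alternative occurs at most twice. Hence $\ell_j$ vanishes at exactly two of the points, and the tangent forms at the other two are a basis of $\spn\{\ell_0,\ell_j\}$.

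If the two zeros were adjacent, then after sign changes $\ell_j$ would be a nonzero multiple of $t-x_1-x_2$ lying in $\spn\{t+x_1,t+x_2\}$, which is impossible. So the zeros are opposite. This means that, for some $k\in\{1,2\}$, the form $\ell_j$ is a multiple of $x_k$ and $\ell_0\in\spn\{t,x_k\}$. Both values of $k$ occur, because $A$ is injective. Therefore $\ell_0$ is a multiple of $t$, and every $\ell_j$ is a multiple of a single coordinate.

For general $n$, apply this to the restrictions of $A$ to all the subspaces $\spn\{e_0,e_i,e_k\}$ with $1\le i<k\le n$. We get $p=q$ and $\ell_0=\mu t$, and no $\ell_j$ has two nonzero coefficients. This is \eqref{eq:form} with disjoint supports. The condition on the norms follows from \eqref{eq:bd} at $e_0+e_i$ and from injectivity. Conversely, for a map as in the statement, $A(t,x)\in\Lc{p}{m+1}$ says that $t\ge0$ and $\norm{v_1}_p^p\,(t^p-\norm{x}_p^p)\ge0$.

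\medskip\noindent\fbox{II}
Let $p=2$ and let $A$ be an embedding. By restriction we may assume $n=2$. Put $P_j(s)=\ell_j(1+s^2,1-s^2,2s)$. By \eqref{eq:bd}, $P_0$ is positive on $\R$ and its coefficient of $s^2$ is $\ell_0(1,-1,0)>0$. So $P_0$ has a simple non-real root $\zeta$. Every $P_j$ that vanishes at $\zeta$ is a multiple of $P_0$, and by injectivity some $P_j$ is not. Thus \eqref{eq:bd} becomes
\[
cP_0^q=\sum_{j:\,P_j(\zeta)\ne0}|P_j|^q\quad\text{on }\R,\qquad c>0 .
\]
Start from a real interval on which these $P_j$ have no zeros. Continue both sides analytically along a path that ends at $\zeta$ and meets no other zero of the polynomials involved. The right side becomes a function holomorphic at $\zeta$, whose modulus along the path is $c|P_0|^q$. Hence $q$ is its order of vanishing at $\zeta$, which is an integer.

\medskip\noindent\fbox{III}
Let $q\ge2$ be an integer. As in \cite{LV}, we use a cubature formula. By Carath\'eodory's theorem, there are Euclidean unit vectors $v_1,\dots,v_m\in\R^n$ and weights $w_j>0$ such that $\sum_jw_jP(v_j)$ is the mean of $P$ over the unit sphere, for every polynomial $P$ of degree at most $q$. If $t=\norm{x}_2$, then $t+\ip{v_j}{x}\ge0$, and rotation invariance gives
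\[
\sum_jw_j\,|t+\ip{v_j}{x}|^q=c\,t^q .
\]
The constant $c$ does not depend on $x$, and $c>1$ by Jensen's inequality. Define $A$ by $\ell_0=c^{1/q}t$ and $\ell_j=w_j^{1/q}(t+\ip{v_j}{x})$. Then $A$ maps the boundary of $\Lc{2}{n+1}$ into the boundary of $\Lc{q}{m+1}$, and $Ae_0$ is an interior point. By convexity, $A\Lc{2}{n+1}\subseteq\Lc{q}{m+1}$. If $Az\in\Lc{q}{m+1}$, then $A$ maps the half-open segment $[e_0,z)$ into the interior. This segment therefore avoids the boundary of $\Lc{2}{n+1}$, and $z\in\Lc{2}{n+1}$.
\end{proof}

When $m=n$, the supports of $v_1,\dots,v_n$ in \eqref{eq:form} are singletons and $v_0=0$. This gives back the automorphisms found in \cite{IL}. The simplest example with odd $q$ comes from the identity $\sum_i\big((t+x_i)^3+(t-x_i)^3\big)=2nt^3+6t\norm{x}_2^2$, which exhibits $\Lc{2}{n+1}$ as a slice of $\Lc{3}{2n+1}$.

We turn to lifts.

\begin{theorem}\label{thm:lift}
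Let $p\in(1,\infty)$, $n\ge2$ and $Q=\{q_1,\dots,q_r\}\subset(1,\infty)$, where $r\ge0$. Consider lifts of $\Lc{p}{n+1}$ over $\K\times\cS$, where $\K$ is any $Q$-cone and $\cS$ is any semialgebraic cone.
\begin{enumerate}
\item[(i)] If such a lift exists, then
\begin{equation}\label{eq:lambda}
\frac1p=\lambda_0+\frac{\lambda_1}{q_1}+\dots+\frac{\lambda_r}{q_r}\qquad\text{with }\lambda_0,\dots,\lambda_r\in\Q\text{ and }\lambda_1,\dots,\lambda_r\ge0 .
\end{equation}
\end{enumerate}
Assume in addition that $1,1/q_1,\dots,1/q_r$ are linearly independent over $\Q$.
\begin{enumerate}
\item[(ii)] Such a lift exists if and only if \eqref{eq:lambda} holds with $\lambda_0\ge0$ and $\lambda_0+\dots+\lambda_r\le1$. In that case $\cS$ can be taken to be a product of second order cones.
\item[(iii)] Such a lift exists with $\cS$ polyhedral if and only if $p\in Q$.
\end{enumerate}
\end{theorem}
\begin{proof}
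Put $\beta=1/p$, $q_0=1$ and $\alpha_k=1/q_k$ for $k=0,\dots,r$. Parts I--III establish the necessary conditions, and part IV constructs the lifts.

\medskip\noindent\fbox{I}
Suppose that a lift exists, and take the data of Proposition~\ref{prop:fact}. With $\gamma_0=\beta$, $t_0=-1$ and $\tau_0=1$, equation \eqref{eq:fact} becomes
\begin{equation}\label{eq:zero}
\sum_{j=0}^dt_j(s)\tau_j(s')\,D_{\gamma_j}[u_j](s,s')+\ip{a(s)}{b(s')}=0 .
\end{equation}
Let $w_j=t_j\tau_j$, so that $w_0=-1$ and $w_j>0$ for $j\ge1$. Define bilinear forms on $\D$ by
\[
I_j(\delta,\eps)=\sum_i\frac{\delta u_{ji}\,\eps u_{ji}}{u_{ji}},\qquad\text{so that}\qquad I_0(\delta,\eps)=\frac{\delta s\,\eps s}{s(1-s)}.
\]
We will show that
\begin{equation}\label{eq:first}
\sum_{j=0}^d\big(\sigma(\gamma_j)-\gamma_j\big)w_jI_j=0\qquad\text{for all }\sigma\in\Aut(\CC).
\end{equation}

Apply \eqref{eq:tensor} to \eqref{eq:zero}, with $L=\delta\in\D$ and $L'$ the identity. The terms containing $\delta t_j$ cancel because $\sum_iu_{ji}=1$, and $\ip{\delta a}{b}=0$ by Lemma~\ref{lem:semi}. We are left with
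\begin{equation}\label{eq:contact}
\sum_{j=0}^d\sum_iw_ju_{ji}\frac{\delta(u_{ji}^{\gamma_j})}{u_{ji}^{\gamma_j}}=0\qquad(\delta\in\D).
\end{equation}
Let $f_1,\dots,f_N$ be the list of all the functions $u_{ji}$ and $u_{ji}^{\gamma_j}$, $0\le j\le d$. Let $e_{ji}$ and $e'_{ji}$ be the corresponding unit vectors of $\CC^N$. In the notation of Section~\ref{sec:der} we have $e'_{ji}-\gamma_je_{ji}\in R$, so
\[
x^\sigma:=\sum_{j,i}w_ju_{ji}\big(e'_{ji}-\sigma(\gamma_j)e_{ji}\big)\in\spn_\M(\sigma R).
\]
By \eqref{eq:contact} and $\sum_i\delta u_{ji}=0$, the form $\omega_{x^\sigma}$ vanishes on $\D$. Proposition~\ref{prop:key}(ii) gives $x^\sigma\in\spn_\M\Gamma_0$ for every $\sigma$. Therefore
\begin{equation}\label{eq:diff}
x^{\mathrm{id}}-x^\sigma=\sum_{j,i}\big(\sigma(\gamma_j)-\gamma_j\big)w_ju_{ji}\,e_{ji}\in\spn_\M\Gamma_0 .
\end{equation}
For $\delta,\eps\in\D$, the $\M$-linear map $x\mapsto\sum_\nu x_\nu\,\eps(\delta f_\nu/f_\nu)$ sends each $z\in\Gamma_0$ to $\eps(\omega_z(\delta))=0$. So it annihilates the vector \eqref{eq:diff}. This proves \eqref{eq:first}, because
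\[
\sum_iu_{ji}\,\eps\Big(\frac{\delta u_{ji}}{u_{ji}}\Big)=\eps\delta\Big(\sum_iu_{ji}\Big)-I_j(\delta,\eps)=-I_j(\delta,\eps).
\]

\medskip\noindent\fbox{II}
For $k=1,\dots,r$, let $U_k$ be the sum of the forms $w_jI_j$ with $j\ge1$ and $\gamma_j=\alpha_k$. Then \eqref{eq:first} says that
\begin{equation}\label{eq:U}
(\sigma\beta-\beta)I_0=\sum_{k=1}^r(\sigma\alpha_k-\alpha_k)U_k\qquad(\sigma\in\Aut(\CC)).
\end{equation}
Let $c_k\ge0$ be the value of $U_k(\partial,\partial)/I_0(\partial,\partial)$ at a fixed point of $J$, and let $c_0=\beta-\sum_{k\ge1}c_k\alpha_k$. By \eqref{eq:U},
\[
\sigma\beta=\sum_{k=0}^rc_k\,\sigma\alpha_k\qquad\text{for all }\sigma\in\Aut(\CC).
\]
By Proposition~\ref{prop:galois} with $\theta=(\beta,\alpha_0,\dots,\alpha_r)$, this system of equations for $(c_0,\dots,c_r)$ is equivalent to a finite linear system with rational coefficients. Its real solutions with $c_1,\dots,c_r\ge0$ form a nonempty rational polyhedron, which contains a rational point $\lambda$. This proves (i).

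From now on, assume that $\alpha_0,\dots,\alpha_r$ are linearly independent over $\Q$. By Proposition~\ref{prop:galois}, the vectors $\sigma\alpha=(1,\sigma\alpha_1,\dots,\sigma\alpha_r)$ span $\CC^{r+1}$. Hence the vectors $(\sigma\alpha_k-\alpha_k)_{k=1}^r$ span $\CC^r$. Substituting \eqref{eq:lambda} in \eqref{eq:U} gives $\sum_k(\sigma\alpha_k-\alpha_k)(U_k-\lambda_kI_0)=0$, and so
\begin{equation}\label{eq:prop}
U_k=\lambda_kI_0\qquad(k=1,\dots,r).
\end{equation}

\medskip\noindent\fbox{III}
The function $s$ is among the $f_\nu$. By Proposition~\ref{prop:key}(i), for each $\sigma$ we can choose $\delta_\sigma\in\Delta_\sigma$ with $\delta_\sigma s=1$. Fix $\sigma,\rho\in\Aut(\CC)$, and apply \eqref{eq:tensor} to \eqref{eq:zero} with $L=\delta:=\delta_\sigma$ and $L'=\eps:=\bar\delta_\rho$. Since the $u_{ji}$ are real and $u^{1-\gamma}=u/u^\gamma$, formula \eqref{eq:twist} shows that the $j$-th summand contributes
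\[
\delta t_j\,\eps\tau_j-\sum_iu_{ji}\Big(\delta t_j+\sigma(\gamma_j)\,t_j\frac{\delta u_{ji}}{u_{ji}}\Big)\Big(\eps\tau_j+\big(1-\overline{\rho(\gamma_j)}\big)\tau_j\frac{\eps u_{ji}}{u_{ji}}\Big).
\]
As $\sum_iu_{ji}=1$ and $\sum_i\delta u_{ji}=\sum_i\eps u_{ji}=0$, this equals $-\sigma(\gamma_j)\big(1-\overline{\rho(\gamma_j)}\big)w_jI_j(\delta,\eps)$. We add these terms and use \eqref{eq:prop} to obtain
\begin{align*}
-s(1-s)\,\ip{\delta_\sigma a}{\bar\delta_\rho b}
&=\sigma\beta\,(1-\overline{\rho\beta})-\sum_{k=1}^r\lambda_k\,\sigma\alpha_k\,(1-\overline{\rho\alpha_k})\\
&=\sum_{k=0}^r\lambda_k\,\sigma\alpha_k\,\overline{\rho\alpha_k}-\sigma\beta\,\overline{\rho\beta}.
\end{align*}
The second equality uses $\alpha_0=1$ and $\sigma\beta=\sum_{k=0}^r\lambda_k\,\sigma\alpha_k$.

Any $y\in\CC^{r+1}$ is a finite sum $\sum_\sigma z_\sigma\,\sigma\alpha$ with $z_\sigma\in\CC$. For the derivation $\delta_y=\sum_\sigma z_\sigma\delta_\sigma$, the last formula gives
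\begin{equation}\label{eq:cov}
-s(1-s)\,\ip{\delta_ya}{\bar\delta_yb}=\sum_{k=0}^r\lambda_k|y_k|^2-\Big|\sum_{k=0}^r\lambda_ky_k\Big|^2 .
\end{equation}
By Lemma~\ref{lem:semi}, the right side is nonnegative. Taking for $y$ the unit vectors and the vector $(1,\dots,1)$, we see that every $\lambda_k$ and the sum $\lambda_0+\dots+\lambda_r$ lie in $[0,1]$. This is the necessity in (ii).

If $\cS$ is polyhedral, then so is $\cS_1$, and both sides of \eqref{eq:cov} vanish by Lemma~\ref{lem:semi}. Then every $\lambda_k$ is $0$ or $1$, and at most one of them is $1$. Since $0<\beta<1$, we get $\beta=\alpha_k$ for some $k\ge1$. This is the necessity in (iii).

\medskip\noindent\fbox{IV}
The sufficiency in (iii) is trivial. For (ii) we use Calder\'on's product construction \cite{Ca}. Let $\mu=1-\lambda_0-\dots-\lambda_r\ge0$. We claim that $(t,x)\in\Lc{p}{n+1}$ if and only if there are nonnegative vectors $y^0,\dots,y^r\in\R^n$ with
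\begin{equation}\label{eq:model}
\norm{y^k}_{q_k}\le t\quad(0\le k\le r),\qquad|x_i|\le t^{\mu}\prod_{k=0}^r(y^k_i)^{\lambda_k}\quad(1\le i\le n),
\end{equation}
where factors with exponent zero are omitted. Since $\sum_kp\lambda_k/q_k=1$, H\"older's inequality and \eqref{eq:model} give
\[
\norm{x}_p\le t^\mu\prod_k\norm{y^k}_{q_k}^{\lambda_k}\le t .
\]
For the converse, take $y_i^k=t\,|x_i/t|^{p/q_k}$ if $t>0$, and $y^k=0$ if $t=0$.

In \eqref{eq:model}, the norm constraints with $k\ge1$ are $q_k$-cone constraints, and the one with $k=0$ is polyhedral. The remaining constraints bound $\pm x_i$ by a geometric mean with rational weights. Polyhedra and the hypographs of such means have lifts over products of second order cones \cite[Section 3.3]{BN}. This gives the required lift.
\end{proof}

For a single exponent $q$, the independence hypothesis says only that $q$ is irrational. We obtain the statements announced in Section~\ref{sec:int}.

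\begin{corollary}\label{cor:one}
Let $p,q\in(1,\infty)$ and $n\ge2$.
\begin{enumerate}
\item[(i)] If $q$ is irrational, then $\Lc{p}{n+1}$ has a lift over a product of $q$-cones if and only if $p=q$. In particular, the second order cone $\Lc{2}{3}$ has no such lift.
\item[(ii)] For every $q$, the cone $\Lc{p}{n+1}$ has a lift over a product of $q$-cones and semialgebraic cones if and only if \eqref{eq:intro} holds.
\end{enumerate}
\end{corollary}
\begin{proof}
For irrational $q$, take $r=1$ in Theorem~\ref{thm:lift}. For rational $q$, the $q$-cones are semialgebraic and \eqref{eq:intro} says that $p$ is rational. So (ii) is then the case $r=0$.
\end{proof}

Irrationality cannot be dropped from (i), as the case $p=2$, $q=3$ of Theorem~\ref{thm:emb} shows. For families of several exponents that violate the independence hypothesis, Theorem~\ref{thm:lift} gives only the necessary condition \eqref{eq:lambda}, and we do not claim a classification. We finish with the consequence for duality.

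\begin{corollary}\label{cor:dual}
Let $p\in(1,\infty)$ and $n\ge2$. The dual cone of $\Lc{p}{n+1}$, with respect to any inner product, has a lift over a product of $p$-cones and semialgebraic cones if and only if $p$ is rational.
\end{corollary}
\begin{proof}
For every inner product, the dual cone is linearly isomorphic to $\Lc{p^*}{n+1}$. If $p$ is rational, this cone is itself semialgebraic. If $p$ is irrational, the only rational solution of $1/p^*=\lambda_0+\lambda_1/p$ is $\lambda_0=1$, $\lambda_1=-1$, and Corollary~\ref{cor:one}(ii) excludes a lift.
\end{proof}

\end{document}
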